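\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\x}{\ve x}
\newcommand{\y}{\ve y}
\newcommand{\z}{\ve z}
\newcommand{\g}{\ve g}
\newcommand{\uu}{\ve u}
\newcommand{\vv}{\ve v}
\newcommand{\dd}{\ve d}
\newcommand{\xk}{\ve x^{(k)}}
\newcommand{\xkk}{\ve x^{(k+1)}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}

\title{Exact smoothness thresholds for the convergence of\\
cyclic block gradient projection methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
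\maketitle

\begin{abstract}
Cyclic block gradient projection with Armijo linesearch has stationary limit points for every continuously differentiable objective. We determine how much more smoothness makes the whole sequence converge. With one block, on definable problems, none is needed. With two or more blocks, a $\nu$-H\"older gradient and a \L ojasiewicz exponent $\theta\in[1/2,1)$ guarantee convergence of bounded iterates if and only if $\nu>\theta$, and for convex objectives if and only if $\nu>\theta/(2-\theta)$. In particular, for every $\nu<1$ the method fails to converge on a convex semialgebraic function, from an open set of starting points. The same holds for proximal alternating minimization. A second convex example defeats all admissible steplengths, metrics, inner iteration numbers and orderings of the cycle. A simple skipping test restores convergence on every $C^1$ definable problem, with no bound on the inner iterations.
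\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the problem
\begin{equation}\label{minf}
\min_{\x\in\Omega} f(\x),\qquad \Omega=\Omega_1\times\dots\times\Omega_m\subseteq\R^n,
\end{equation}
where the sets $\Omega_i\subseteq\R^{n_i}$ are nonempty, closed and convex and $f:\R^n\to\R$ is of class $C^1$. A cyclic block gradient projection method visits the blocks in turn and applies to each a few updates
\begin{equation}\label{iter}
\x_i\leftarrow \x_i+\lambda\dd_i .
\end{equation}
Here $\x_i+\dd_i$ is a gradient projection, possibly in a non Euclidean metric, and $\lambda$ is found by Armijo backtracking. Bonettini, Prato and Rebegoldi \cite{BPR16}, extending \cite{Bon11}, proved that all limit points are stationary if the number of updates per visit is bounded. Their theorem requires nothing of $f$ beyond $C^1$ regularity, whereas exact block minimization can cycle among nonstationary points \cite{Powell}. It does not say whether the iterates converge.

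For a single block, two classical answers hold at the same regularity. The Euclidean method converges if $f$ is convex and has a minimizer \cite{Iusem}. Without constraints, bounded iterates converge if $f$ satisfies a Kurdyka--\L ojasiewicz inequality \cite{AMA,NR}, as every semialgebraic function does \cite{Kurdyka}. The second approach has been extended to constraints \cite{BLPPR,JKM} and to several blocks \cite{ABRS,BST,XuYin}, including linesearch methods of the form \eqref{iter} \cite{BPR18}. These extensions assume that $\nabla f$ is Lipschitz continuous, at least locally. On the negative side, Bolte and Pauwels \cite{BP} showed that exact block minimization can fail to converge on a smooth convex function. That method has no sufficient decrease test, and their function is obtained by interpolating infinitely many prescribed sublevel sets.

One might therefore expect the Lipschitz assumption to be a technical convenience once a linesearch is used. We show that this is true for one block and false for two, even if $f$ is both convex and semialgebraic. More precisely, let $\nabla f$ be $\nu$-H\"older and let $\theta\in[1/2,1)$ be a \L ojasiewicz exponent at a limit point. For $m\ge2$, convergence is guaranteed exactly when
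\begin{equation}\label{thresholds}
\nu>\theta\quad\text{for general }f,\qquad\qquad \nu>\frac{\theta}{2-\theta}\quad\text{for convex }f .
\end{equation}
For instance, on convex problems with quadratic growth the critical H\"older exponent is $1/3$. Sufficiency is Theorem \ref{th:holder}. Necessity, our main result, is Theorem \ref{th:sharp}. Its examples are explicit, use the Euclidean metric with a constant steplength, and fail from an open set of starting points. The construction also shows that the Lipschitz assumption cannot be removed from the theorem of \cite{ABRS} on proximal alternating minimization.

Tuning the free parameters does not help. For every concave modulus of continuity weaker than the Lipschitz one, Theorem \ref{th:all} gives a convex function of three variables on which all admissible runs from an open set fail. What does help is to skip the blocks whose predicted decrease is below a tolerance. With this test, bounded iterates converge on every $C^1$ definable problem, however many inner iterations are performed (Theorem \ref{th:skip}).

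Section \ref{sec:proj} recalls generalized gradient projections and proves a \L ojasiewicz inequality for their residual which needs no Lipschitz continuity. Section \ref{sec:blocks} contains the convergence theorems and section \ref{sec:sharp} the counterexamples. Section \ref{sec:concl} discusses the scope of the results. Throughout, $C$ and $c$ denote positive constants which may change from line to line.

\section{Generalized gradient projections and their residual}\label{sec:proj}

We use the metric functions of \cite{BPR16} with uniform curvature bounds.

\begin{definition}\label{def:metric}
Fix $\kappa\ge1$. A metric function for block $i$ is a function $h^i_\sigma:\Omega_i\times\Omega\to\R$, differentiable in its first argument, such that for every $\x\in\Omega$ and every admissible parameter $\sigma$:
\begin{itemize}
\item[(M1)] $\nabla_1h^i_\sigma(\x_i,\x)=\nabla_if(\x)$;
\item[(M2)] $h^i_\sigma(\cdot,\x)$ is $\kappa^{-1}$-strongly convex and has a $\kappa$-Lipschitz gradient.
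\end{itemize}
The corresponding direction and predicted decrease at $\x$ are
\[
\dd_i=\arg\min_{\z\in\Omega_i}h^i_\sigma(\z,\x)-\x_i,\qquad \Delta_i=-\nabla_if(\x)^T\dd_i .
\]
\end{definition}

\begin{example}\label{ex:eucl}
The function $h^i_\sigma(\z,\x)=\nabla_if(\x)^T(\z-\x_i)+\frac1{2\sigma}\|\z-\x_i\|^2$, with $\sigma\in[\kappa^{-1},\kappa]$, gives the Euclidean direction $\dd_i=P_{\Omega_i}(\x_i-\sigma\nabla_if(\x))-\x_i$. The definition also covers scaled projections with uniformly bounded and uniformly positive definite matrices, and Bregman distances of strongly convex kernels with Lipschitz gradient.
\end{example}

We measure stationarity by the regularized gap function of Fukushima \cite{Fuk}. Define $r_i,r\ge0$ by
\begin{equation}\label{res}
r_i(\x)^2=\max_{\vv\in\x_i-\Omega_i}\big\{2\nabla_if(\x)^T\vv-\|\vv\|^2\big\},\qquad r(\x)^2=\sum_{i=1}^m r_i(\x)^2 .
\end{equation}
Let $\g=\nabla f(\x)$ and $\y=P_\Omega(\x-\g)$. The maxima are attained at the blocks of $\x-\y$, and $\g^T(\x-\y)\ge\|\x-\y\|^2$. Hence
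\begin{equation}\label{res2}
r(\x)^2=\|\g\|^2-\dist(\x-\g,\Omega)^2,\qquad r(\x)\ge\|\x-\y\| .
\end{equation}
So $r$ is continuous, vanishes exactly at the stationary points, and equals $\|\g\|$ when $\x-\g\in\Omega$.

\begin{proposition}\label{pr:basic}
At every $\x\in\Omega$ we have
\begin{equation}\label{basic}
\|\dd_i\|^2\le\kappa\Delta_i,\qquad r_i(\x)^2\le2\kappa\Delta_i .
\end{equation}
Moreover, if $\uu\in\Omega$ and $\uu_i=\x_i$, then
\begin{equation}\label{compare}
r_i(\x)^2\le 2r_i(\uu)^2+2\|\nabla_if(\x)-\nabla_if(\uu)\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
Write $h=h^i_\sigma(\cdot,\x)$ and $\g=\nabla_if(\x)$. Optimality gives $\nabla h(\x_i+\dd_i)^T\dd_i\le0$, and strong convexity gives $(\nabla h(\x_i+\dd_i)-\g)^T\dd_i\ge\|\dd_i\|^2/\kappa$. The first inequality follows. If $\vv\in\x_i-\Omega_i$, then $\x_i-\vv/\kappa\in\Omega_i$, so
\[
h(\x_i)-\Delta_i\le h(\x_i+\dd_i)\le h(\x_i-\vv/\kappa)\le h(\x_i)-\frac{2\g^T\vv-\|\vv\|^2}{2\kappa},
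\]
which is the second one. Finally, with $\g'=\nabla_if(\uu)$,
\[
2\g^T\vv-\|\vv\|^2\le 2\big(2\g'^T(\vv/2)-\|\vv/2\|^2\big)+2\|\g-\g'\|^2,
\]
and $\vv/2\in\uu_i-\Omega_i$. This proves \eqref{compare}.
\end{proof}

Fix $\beta,\delta\in(0,1)$. An \emph{Armijo step} on block $i$ is the update \eqref{iter} with the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ for which $f$ decreases by at least $\beta\lambda\Delta_i$. By \eqref{basic}, its decrease $D$ and its length $s=\lambda\|\dd_i\|$ satisfy
\begin{equation}\label{step}
D\ge\beta\lambda\Delta_i\ge\beta s\sqrt{\Delta_i/\kappa}\ge\beta s^2/\kappa .
\end{equation}
The next property of the Armijo rule is standard.

\begin{proposition}\label{pr:armijo}
If Armijo steps are taken from a bounded sequence of points and their decreases tend to zero, then their predicted decreases tend to zero.
\end{proposition}

\begin{proof}
Otherwise $\Delta_i\ge c$ and $\lambda\to0$ along a subsequence. The directions are bounded, because $\|\dd_i\|\le\kappa\|\nabla_if(\x)\|$. Since $\lambda/\delta$ was rejected, the mean value theorem gives points $\uu$ with $\|\uu-\x\|\to0$ and $(\nabla_if(\uu)-\nabla_if(\x))^T\dd_i>(1-\beta)\Delta_i$. This contradicts the uniform continuity of $\nabla f$ on bounded sets.
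\end{proof}

\begin{definition}\label{def:loj}
Problem \eqref{minf} has \emph{exponent} $\theta\in[1/2,1)$ at $\bar\x\in\Omega$ if
\[
(f(\x)-f(\bar\x))^\theta\le Cr(\x)
\]
for all $\x\in\Omega$ near $\bar\x$ with $f(\x)>f(\bar\x)$.
\end{definition}

At an interior stationary point this is the classical \L ojasiewicz gradient inequality. For $\theta=1/2$ it is a local form of the proximal Polyak--\L ojasiewicz condition of \cite{KNS}.

\begin{example}\label{ex:growth}
Let $f$ be convex on $\Omega$, with minimum $f^*$ and solution set $X^*$, and suppose that
\begin{equation}\label{growth}
\dist(\x,X^*)\le C(f(\x)-f^*)^{1-\theta}\qquad\forall\x\in\Omega .
\end{equation}
Then the problem has exponent $\theta$ at every solution. Indeed, let $e=f(\x)-f^*\in(0,1]$ and $\vv=\x-P_{X^*}(\x)$. By convexity, $r(\x)^2\ge2te-t^2\|\vv\|^2$ for all $t\in[0,1]$. Hence $r(\x)^2\ge\min\{e,e^2/\|\vv\|^2\}\ge ce^{2\theta}$.
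\end{example}

Below, \emph{definable} means definable in a fixed o-minimal structure on the real field. Semialgebraic sets and functions are the basic example. We use two facts from \cite{DM}. A definable family of nonempty sets has a definable selection. A definable function of $t>0$ is $C^1$ and monotone on some interval $(0,\eta)$.

The usual passage from Kurdyka's inequality \cite{Kurdyka} to an inequality for $r$ compares $\nabla f$ at $\x$ and at its gradient projection, and so needs Lipschitz continuity. We follow Kurdyka's curve selection argument instead, and use that $\nabla f$ has finite variation along a bounded definable curve.

\begin{proposition}\label{pr:KL}
Let $f$ and $\Omega$ be definable, let $K\subseteq\Omega$ be bounded and let $f^*\in\R$. There are $\eta>0$ and a continuous, concave, increasing function $\varphi:[0,\eta)\to\R$, of class $C^1$ on $(0,\eta)$, with $\varphi(0)=0$ and
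\begin{equation}\label{KL}
\varphi'(f(\x)-f^*)\,r(\x)\ge1\qquad\text{whenever }\x\in K,\ 0<f(\x)-f^*<\eta .
\end{equation}
If $f$ and $\Omega$ are semialgebraic, the problem has some exponent $\theta\in[1/2,1)$ at each point of $\Omega$.
\end{proposition}

\begin{proof}
We may take for $K$ the intersection of $\Omega$ with a closed ball. The set $K_t=K\cap\{f=f^*+t\}$ is either empty for all small $t>0$, and then there is nothing to prove, or nonempty for all small $t>0$. In the latter case let $\x(t)$ be a definable selection of minimizers of $r$ on $K_t$, and put
\[
\psi(t)=r(\x(t)),\qquad \g(t)=\nabla f(\x(t)),\qquad \y(t)=P_\Omega(\x(t)-\g(t)).
\]
On some interval $(0,\eta)$, the function $\psi$ and the coordinates of $\x$ and $\g$ are bounded, monotone and $C^1$. Their derivatives are therefore integrable. Differentiating the identity in \eqref{res2}, and using $\g^T\x'=1$, we get
\[
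\psi\psi'=\g^T\g'-(\x-\g-\y)^T(\x'-\g')=1+(\x-\y)^T(\g'-\x').
\]
Since $\|\x-\y\|\le\psi$, it follows that
\[
1\le\psi\,\big(|\psi'|+\|\g'\|+\|\x'\|\big).
\]
So $\psi>0$ and $1/\psi$ is integrable. If $\psi$ is nondecreasing, take $\varphi(t)=\int_0^t1/\psi$. Otherwise $\psi$ is bounded away from zero near $0$, and a linear $\varphi$ works after reducing $\eta$.

In the semialgebraic case $\psi(t)\sim ct^{\theta}$ for some $\theta$, and integrability forces $\theta<1$. We may replace $\theta$ by $\max\{\theta,1/2\}$.
\end{proof}

\section{Convergence of the cyclic block method}\label{sec:blocks}

Algorithm \ref{alg} with $\tau_0=0$ and bounded $L_i^{(k)}$ is the method of \cite{BPR16}. A positive $\tau_0$ activates the skipping test, which is modelled on the threshold Jacobi method for eigenvalues \cite{PT}. It uses only the number $\Delta_i$, which the linesearch needs anyway.

\begin{algorithm}[ht]
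\caption{Cyclic block generalized gradient projection, with optional skipping}\label{alg}
Choose $\x^{(0)}\in\Omega$, $\beta,\delta\in(0,1)$ and $\tau_0\ge0$.\\
\textsc{For} $k=0,1,2,\dots$
\begin{itemize}
\item[1] Set $\z=\xk$.
\item[2] \textsc{For} $i=1,\dots,m$, choose an integer $L_i^{(k)}\ge1$ and repeat $L_i^{(k)}$ times:
\begin{itemize}
\item[2.1] Choose $\sigma$ and compute $\dd_i$ and $\Delta_i$ at $\z$.
\item[2.2] \textsc{If} $\Delta_i\ge\tau_k$, update $\z$ by an Armijo step on block $i$.
\end{itemize}
\item[3] Set $\xkk=\z$. \textsc{If} no step was taken, set $\tau_{k+1}=\tau_k/2$. \textsc{Else} set $\tau_{k+1}=\tau_k$.
\end{itemize}
\textsc{End}
\end{algorithm}

A run has \emph{finite length} if the lengths of all its Armijo steps have a finite sum. We begin with the two cases in which $C^1$ regularity suffices.

\begin{theorem}\label{th:skip}
Let $f$ and $\Omega$ be definable, and let Algorithm \ref{alg} generate a bounded sequence $\{\xk\}$. Assume that either
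\begin{itemize}
\item[(i)] $m=1$, $L_1^{(k)}=1$ and $\tau_0=0$, or
\item[(ii)] $\tau_0>0$, with $m$ and the numbers $L_i^{(k)}$ arbitrary.
\end{itemize}
Then the run has finite length and converges to a stationary point.
\end{theorem}

\begin{proof}
The values $f(\xk)$ decrease to a finite limit $f^*$. We first find indices $k_0<k_1<\cdots$ such that the points $\uu_j=\x^{(k_j)}$ satisfy $r(\uu_j)\to0$ and
\begin{equation}\label{epoch}
\Delta_i\ge\frac{r(\uu_j)^2}{4\kappa m}\qquad\text{for every step taken between $\uu_j$ and $\uu_{j+1}$.}
\end{equation}
In case (i), take $k_j=j$ and apply \eqref{basic} and Proposition \ref{pr:armijo}.

In case (ii), suppose that $\tau_k$ is eventually constant. Then \eqref{step} gives finite length, so all inner iterates are bounded. Infinitely many steps are taken with $\Delta_i\ge c$, contradicting Proposition \ref{pr:armijo}. Hence there are infinitely many cycles without steps, and we let $k_j$ enumerate them. In cycle $k_j$ all blocks are tested at the same point $\uu_j$, so $r(\uu_j)^2\le2\kappa m\tau_{k_j}\to0$. The tolerance then equals $\tau_{k_j}/2$ up to cycle $k_{j+1}$, which gives \eqref{epoch}.

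Let $e_j=f(\uu_j)-f^*$ and let $\Lambda_j$ be the total length of the steps between $\uu_j$ and $\uu_{j+1}$. By \eqref{step} and \eqref{epoch}, $\Lambda_jr(\uu_j)\le C(e_j-e_{j+1})$. If some $e_j$ vanishes, all later steps have length zero. Otherwise \eqref{KL} and concavity give, for large $j$,
\[
\Lambda_j\le C\varphi'(e_j)(e_j-e_{j+1})\le C\big(\varphi(e_j)-\varphi(e_{j+1})\big).
\]
So the length is finite. The limit is stationary because $r(\uu_j)\to0$.
\end{proof}

Without skipping, the blocks are examined at different points, and we must control how $\nabla f$ varies during a cycle. Once this is done, the proof ends with the usual summation argument of \cite{AMA,BST}.

\begin{theorem}\label{th:holder}
Let $\tau_0=0$ and $L_i^{(k)}\le L$, and let $\bar\x$ be a limit point of $\{\xk\}$. Assume that the problem has exponent $\theta$ at $\bar\x$, and that $\nabla f$ is $\nu$-H\"older, $\nu\in(0,1]$, on a ball centered at $\bar\x$. Assume also that either
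\begin{itemize}
\item[(i)] $\nu>\theta$, or
\item[(ii)] $f$ is convex on that ball and $\nu>\theta/(2-\theta)$.
\end{itemize}
Then the run has finite length and converges to $\bar\x$, which is stationary.
\end{theorem}

\begin{proof}
Set $a=\nu$ in case (i) and $a=2\nu/(1+\nu)$ in case (ii). In both cases $\theta<a\le2\nu/(1+\nu)\le1$. Let $H$ be the H\"older constant and $2\eta$ the radius of the ball. Put $e_k=f(\xk)-f(\bar\x)$ and $D_k=e_k-e_{k+1}$, so that $e_k\downarrow0$. By \eqref{step}, the total length $\Lambda_k$ of the steps in cycle $k$ satisfies
\begin{equation}\label{cyc}
\Lambda_k\le C\sqrt{D_k}.
\end{equation}
Consider a large $k$ with $\|\xk-\bar\x\|\le\eta$. Then $D_k\le1$, and all points used below lie in the ball, being within $C\sqrt{D_k}$ of $\xk$.

We claim that every step of this cycle, say from $\uu$ to $\uu^+$, satisfies
\begin{equation}\label{two}
\Delta_i\le CD_k^a,\qquad \|\nabla f(\uu^+)-\nabla f(\uu)\|^2\le CD_k^a .
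\end{equation}
If $\lambda=1$, then $\Delta_i\le D_k/\beta$. Otherwise $\lambda/\delta$ was rejected, so
\[
(1-\beta)\Delta_i<H(\lambda/\delta)^\nu\|\dd_i\|^{1+\nu}\le C\lambda^\nu\Delta_i^{(1+\nu)/2}.
\]
Thus $\Delta_i^{(1+\nu)/2}\le C(\lambda\Delta_i)^\nu\le CD_k^\nu$, and the first bound follows. In case (i) the second bound follows from \eqref{cyc}.

In case (ii), let $\vv=\nabla f(\uu^+)-\nabla f(\uu)$, which we may assume nonzero. The function $F(\z)=f(\z)-f(\uu)-\nabla f(\uu)^T(\z-\uu)$ is nonnegative on the ball. It satisfies $\nabla F(\uu^+)=\vv$ and $F(\uu^+)\le\lambda\Delta_i\le D_k/\beta$. With $t=(\|\vv\|/H)^{1/\nu}\le\|\uu^+-\uu\|$ we obtain
\[
0\le F\Big(\uu^+-t\frac{\vv}{\|\vv\|}\Big)\le \frac{D_k}\beta-t\|\vv\|+\frac{Ht^{1+\nu}}{1+\nu}=\frac{D_k}\beta-\frac{\nu}{1+\nu}\,t\|\vv\| .
\]
So $\|\vv\|^{1+1/\nu}\le CD_k$, which completes the proof of \eqref{two}.

At the point where the visit to block $i$ begins, that block still equals $\xk_i$. Hence \eqref{basic}, \eqref{compare} and \eqref{two} give $r(\xk)^2\le CD_k^a$. By Definition \ref{def:loj}, $\sqrt{D_k}\ge ce_k^{\theta/a}$. If $e_k>0$, then \eqref{cyc} yields
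\[
\Lambda_k\le CD_ke_k^{-\theta/a}\le C\big(e_k^{1-\theta/a}-e_{k+1}^{1-\theta/a}\big).
\]
If $e_k=0$, then $\Lambda_k=0$ and the last bound still holds. With this constant $C$, choose a large $k_0$ such that $\|\x^{(k_0)}-\bar\x\|+Ce_{k_0}^{1-\theta/a}\le\eta$. By induction, all later iterates stay within $\eta$ of $\bar\x$, and $\sum_k\Lambda_k<\infty$. Finally, $r(\xk)^2\le CD_k^a\to0$.
\end{proof}

\section{Sharpness of the thresholds}\label{sec:sharp}

We now show that both conditions of Theorem \ref{th:holder} are exact. The examples are glued from two convex pieces. Each piece has a small gradient with respect to one block and a much larger gradient with respect to the other. We arrange that, whenever a block is visited, the active piece is the one whose gradient in that block is small. The method then never sees the large partial gradient, and it drifts almost along the level sets.

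Identify $\R^2$ with $\CC$, and write $x,y\in\CC$ for the two blocks. Fix $\theta\in[1/2,1)$ and put $p=1/(1-\theta)\ge2$. Given $b\ge1$, $\rho>0$ and $\gamma\in(0,1]$, define for $w\in\CC$
\begin{gather*}
q(w)=|w|^2-1,\qquad \Phi(w)=\max\{q(w),0\}^p,\qquad V(w)=\Big(\ii-\frac{\rho\gamma}{2p}\,q(w)\Big)w,\\
U(w)=\gamma\Phi(w)V(w),\qquad T(w)=w+bU(w).
\end{gather*}
The two pieces are
\begin{equation}\label{AB}
A(x,y)=\Phi(y)+\tfrac12|x-T(y)|^2,\qquad B(x,y)=A(y,x).
\end{equation}
Both have locally Lipschitz gradients and vanish exactly on $X^*=\{(w,w):|w|\le1\}$. Let $W$ be the closed ball of radius $5$ centered at the origin of $\CC^2$.

\begin{lemma}\label{le:pieces}
If $\gamma$ is small enough, $A$ and $B$ are convex on $W$. Moreover, on every ball,
\begin{equation}\label{pieces}
\|\nabla(A-B)\|\le C(\Phi(x)+\Phi(y))^\theta,\qquad \dist((x,y),X^*)\le C\min\{A,B\}^{1/p}.
\end{equation}
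\end{lemma}

\begin{proof}
For $|y|>1$ we have $\Phi''(y)[v,v]\ge2p\,q(y)^{p-1}|v|^2$. On $W$, the right-hand side dominates both $|\nabla\Phi(y)||v|^2$ and $\Phi(y)|v|^2$ up to a constant. The product rule therefore gives $|T''(y)[v,v]|\le C\gamma\,\Phi''(y)[v,v]$, with $C$ independent of $\gamma$. For $|y|<1$ both sides vanish. So for $|y|\ne1$ the second derivative of $A$ in the direction $(u,v)$ is
\[
\Phi''(y)[v,v]+|u-T'(y)v|^2-\langle x-T(y),T''(y)[v,v]\rangle\ge(1-C\gamma)\,\Phi''(y)[v,v].
\]
This is nonnegative for small $\gamma$. Since $\nabla A$ is Lipschitz on $W$, convexity follows.

Next, write
\begin{equation}\label{S}
A=\tfrac12|x-y|^2+\Phi(y)S,\qquad S=1-b\gamma\langle x-y,V(y)\rangle+\tfrac12b^2\gamma^2\Phi(y)|V(y)|^2 .
\end{equation}
The term $\frac12|x-y|^2$ cancels in $A-B$, and $|\nabla\Phi|+\Phi\le C\Phi^\theta$. This gives the first bound. For the second,
\[
\dist((x,y),X^*)\le|x-y|+2\Phi(y)^{1/p}\le\sqrt{2A}+CA+2A^{1/p}\le CA^{1/p},
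\]
and the same holds for $B$ by symmetry.
\end{proof}

From now on $\gamma$ is fixed as in Lemma \ref{le:pieces}. Put $\alpha=2/(1+b)\in(0,1]$. The iterates will follow the recursion
\begin{equation}\label{rec}
w_{j+2}=(1-\alpha)w_j+\alpha T(w_{j+1}),
\end{equation}
started in the nonempty open set
\[
\mathcal O=\{(x,y):\ 0<q(x)<\bar q,\ \ |y-x-U(x)|<M\Phi(x)^2\}.
\]
We write $q_j,\Phi_j,U_j$ for the values of $q,\Phi,U$ at $w_j$, and we set $t_j=\gamma\Phi_j$.

\begin{lemma}\label{le:orbit}
There is $M>0$ such that, for all small $\bar q>0$ and all $(w_0,w_1)\in\mathcal O$, every pair $(w_j,w_{j+1})$ lies in $\mathcal O$, and
\begin{align}
w_{j+1}-w_j&=\ii t_jw_j(1+O(q_j)),\qquad \Phi_j-\Phi_{j+1}=(\rho+O(q_j))t_j^2,\label{inc}\\
A(w_j,w_{j+1})&=\Phi_{j+1}+\big(\tfrac12(b+1)^2+O(q_j)\big)t_j^2,\label{valA}\\
(A-B)(w_j,w_{j+1})&=(2b-\rho+O(q_j))t_j^2 .\label{valAB}
\end{align}
The limit points of $(w_{2k},w_{2k+1})$ form the circle $\{(w,w):|w|=1\}$.
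\end{lemma}

\begin{proof}
Let $\xi_j=w_{j+1}-w_j-U_j$ and suppose that $(w_j,w_{j+1})\in\mathcal O$. Then
\[
w_{j+1}=w_j\Big(1+\ii t_j-\frac{\rho\gamma}{2p}q_jt_j\Big)+\xi_j,\qquad|\xi_j|<Mq_j^{2p}.
\]
Since $p\ge2$, we have $q_j^{2p}=O(q_j^2t_j)$. Taking squared moduli gives
\begin{equation}\label{qrec}
q_{j+1}=q_j-\frac{\rho\gamma}{p}\,q_jt_j\,(1+O(q_j)).
\end{equation}
This proves \eqref{inc}, and also $0<q_{j+1}<q_j$ for small $\bar q$.

If $\bar q$ is small in terms of $M$, then $|w_{j+1}-w_j|\le2t_j$ and $\Phi_j-\Phi_{j+1}\le2\rho t_j^2$. Hence $|U_{j+1}-U_j|\le C_0\Phi_j^2$, with $C_0$ independent of $M$. Because $\alpha b=2-\alpha$, recursion \eqref{rec} is equivalent to
\[
\xi_{j+1}=(1-\alpha)(U_{j+1}-U_j-\xi_j).
\]
Choose $M=C_0/\alpha$. Then $|\xi_{j+1}|\le(1-\alpha^2)M\Phi_j^2<M\Phi_{j+1}^2$ for small $\bar q$. So the pairs remain in $\mathcal O$.

Both $U_j$ and $U_{j+1}$ equal $\ii t_jw_j(1+O(q_j))$. Therefore
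\begin{equation}\label{dists}
|w_j-T(w_{j+1})|=(b+1+O(q_j))t_j,\qquad |w_{j+1}-T(w_j)|=(b-1+O(q_j))t_j,
\end{equation}
which gives \eqref{valA} and \eqref{valAB}.

By \eqref{qrec}, $q_j\downarrow0$. By \eqref{inc}, $1/t_{j+1}-1/t_j\to\rho\gamma$, so $t_j\sim1/(\rho\gamma j)$. The argument of $w_j$ increases by $t_j(1+O(q_j))$ at each step. These increments tend to zero and have an infinite sum, which proves the last claim.
\end{proof}

The regularity of the glued functions will follow from an elementary estimate.

\begin{lemma}\label{le:holder}
Let $\nu\in(0,1)$, and let $N\ge0$ be a Lipschitz function on a convex set. Let $Z$ be a vector field with $\|Z\|\le CN^\nu$ which is locally Lipschitz on $\{N>0\}$, with local constant at most $CN^{\nu-1}$. Then $Z$ is $\nu$-H\"older.
\end{lemma}

\begin{proof}
Take a segment of length $s>0$. If $N\ge s$ on the whole segment, then $Z$ varies along it by at most $Cs^{\nu-1}s$. Otherwise $N\le Cs$, and hence $\|Z\|\le Cs^\nu$, at both endpoints.
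\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:sharp}
Let $\theta\in[1/2,1)$, $\beta,\delta\in(0,1)$ and $\sigma>0$. Let $\Omega_1=\Omega_2=\{w\in\R^2:|w|\le2\}$. Consider Algorithm \ref{alg} with $\tau_0=0$, one inner iteration per block, and the Euclidean direction with constant steplength $\sigma$. There are two $C^1$ objectives $f_1,f_2$ such that:
\begin{itemize}
\item[(i)] $f_1$ is convex near $\Omega$, and $\nabla f_1$ is H\"older there with exponent $\theta/(2-\theta)$;
\item[(ii)] $\nabla f_2$ is H\"older near $\Omega$ with exponent $\theta$;
\item[(iii)] both problems have solution set $X^*$ and exponent $\theta$ at every solution, and both are semialgebraic if $\theta$ is rational;
\item[(iv)] for both, and for every starting point in a nonempty open set, the linesearch always accepts $\lambda=1$ and the limit points of $\{\xk\}$ form a circle in $X^*$.
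\end{itemize}
\end{theorem}

\begin{proof}
Choose $b\ge1$ and $\rho$ with
\begin{equation}\label{window}
2\beta(1+b)<\rho<2b .
\end{equation}
We may assume $\sigma=\alpha$, since multiplying the objective by $\alpha/\sigma$ then gives the same run with steplength $\sigma$. Below, $\bar q$ is small enough for all terms $O(q_j)$ to be negligible.

\smallskip
\emph{The run.} Let $(w_0,w_1)\in\mathcal O$, and let $f$ be any $C^1$ function such that, for every $j$,
\begin{equation}\label{active}
f=A\ \text{ near }(w_j,w_{j+1}),\qquad f=B\ \text{ near }(w_{j+1},w_j).
\end{equation}
At $(w_j,w_{j+1})$ the gradient in the first block is $w_j-T(w_{j+1})$. By \eqref{rec}, the trial value for this block is $w_{j+2}\in\Omega_1$. By \eqref{dists}, the predicted decrease is
\[
\Delta_1=\alpha|w_j-T(w_{j+1})|^2=(2(1+b)+O(q_j))t_j^2 .
\]
By \eqref{inc} and \eqref{valA}, the actual decrease is
\[
A(w_j,w_{j+1})-B(w_{j+2},w_{j+1})=A(w_j,w_{j+1})-A(w_{j+1},w_{j+2})=(\rho+O(q_j))t_j^2 .
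\]
So the first inequality in \eqref{window} shows that $\lambda=1$ is accepted. By symmetry, the second block then moves from $w_{j+1}$ to $w_{j+3}$. Hence $\xk=(w_{2k},w_{2k+1})$, and (iv) follows from Lemma \ref{le:orbit}. It remains to construct functions satisfying \eqref{active} and (i)--(iii).

\smallskip
\emph{The convex example.} Let $\nu=\theta/(2-\theta)$ and define
\begin{equation}\label{f1}
f_1=\max_{0\le\zeta\le1}\big\{\zeta A+(1-\zeta)B+\zeta(1-\zeta)\mu\big\},\qquad \mu=\frac{\gamma^2|2b-\rho|}{8}(A+B)^2 .
\end{equation}
On $W$ this is a maximum of convex functions. It vanishes on $X^*$ and is at least $\max\{A,B\}$. So \eqref{pieces} and Example \ref{ex:growth} give the exponent $\theta$. It is semialgebraic when $p$ is rational.

Where $\mu>0$, the unique maximizer $\zeta$ is the projection of $\frac12+\frac{A-B}{2\mu}$ onto $[0,1]$. Thus $f_1=A$ where $A-B\ge\mu$, and $f_1=B$ where $B-A\ge\mu$. At $(w_j,w_{j+1})$ we have
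\begin{equation}\label{muval}
\mu=\big(\tfrac12|2b-\rho|+O(q_j)\big)t_j^2 .
\end{equation}
By \eqref{valAB} and \eqref{window}, $A-B>\mu$ at this point. Together with symmetry, this proves \eqref{active}.

Where $\mu=0$, both $\nabla(A-B)$ and $\nabla\mu$ vanish. So at every point all maximizers in \eqref{f1} give the same gradient. By Danskin's theorem, $f_1$ is differentiable and
\[
\nabla f_1=\nabla B+Z,\qquad Z=\zeta\nabla(A-B)+\zeta(1-\zeta)\nabla\mu .
\]
We estimate $Z$ on an arbitrary ball. The function $N=(A+B)^{2/(1+\nu)}$ is Lipschitz there. We have $N^\nu=(A+B)^\theta$, and $\mu$ is a positive multiple of $N^{1+\nu}$. By \eqref{pieces},
\[
\|Z\|\le\|\nabla(A-B)\|+\|\nabla\mu\|\le CN^\nu .
\]
The weight $\zeta$ is locally constant where $|A-B|>\mu$. Hence on $\{N>0\}$ its local Lipschitz constant is at most $(\|\nabla(A-B)\|+\|\nabla\mu\|)/(2\mu)\le C/N$. That of $Z$ is then at most $C+CN^{\nu-1}\le CN^{\nu-1}$. Lemma \ref{le:holder} gives (i).

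\smallskip
\emph{The general example.} Let $\chi_0:\CC\to[0,1]$ be a semialgebraic $C^2$ function, equal to $1$ for $|w-1|\le1/4$ and to $0$ for $|w-1|\ge1/2$. Define
\[
f_2=B+\chi\,(A-B),\qquad
\chi(x,y)=\begin{cases}\chi_0\big((y-x)/U(x)\big)&\text{if }|x|>1,\\0&\text{if }|x|\le1.\end{cases}
\]
This function lies between $A$ and $B$, so its set of minimizers is $X^*$. It is semialgebraic when $p$ is rational. The quotient $(y-x)/U(x)$ equals $1+O(q_j)$ at $(w_j,w_{j+1})$ and $-1+O(q_j)$ at $(w_{j+1},w_j)$. Hence \eqref{active} holds.

Again we work on an arbitrary ball, and we write $q=q(x)$. The function $\chi$ vanishes outside
\[
\Sigma=\{(x,y):|x|>1,\ |y-x|\le2|U(x)|\}.
\]
On $\Sigma$ we have $|y-x|\le Cq^p$. So \eqref{pieces} gives $\|\nabla(A-B)\|\le Cq^{p-1}$ on the segment from $(x,x)$ to $(x,y)$. Since $A(x,x)=B(x,x)$, and since $|U(x)|\ge\gamma q^p$, we obtain on $\Sigma$
\[
|A-B|\le Cq^{2p-1},\qquad \|\nabla\chi\|\le Cq^{-p},\qquad\|\nabla^2\chi\|\le Cq^{-2p}.
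\]
The first bound shows that $\chi(A-B)$ is differentiable, with zero gradient, where $|x|=1$. Its gradient $Z$ vanishes outside $\Sigma$. On $\Sigma$ it satisfies $\|Z\|\le Cq^{p-1}$ and has local Lipschitz constant at most $C/q$. With $N=\Phi(x)$ these bounds read $CN^\theta$ and $CN^{\theta-1}$. Lemma \ref{le:holder} gives (ii).

It remains to check the exponent. Outside $\Sigma$, the functions $f_2$ and $B$ have the same value and gradient, and Example \ref{ex:growth} applies to $B$. On $\Sigma$, let $\partial$ denote the derivative in the direction $(x,x)$, which keeps $y-x$ fixed. Since $q(y)=q(1+O(q))$, formula \eqref{S} shows that both $\partial A$ and $\partial B$ equal $2p\,q^{p-1}(1+O(q))$. Also $\partial\chi=O(1/q)$, so $(A-B)\partial\chi=O(q^{2p-2})=O(q^p)$. Thus, on $\Sigma$ and near $X^*$,
\[
r=\|\nabla f_2\|\ge cq^{p-1},\qquad f_2\le Cq^p .
\]
Since $\theta=(p-1)/p$, this completes the proof of (iii).
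\end{proof}

\noindent\emph{Remark.} Adding blocks on which the objective does not depend gives examples for every $m\ge2$. The constraints are never active and can be dropped. Indeed, let $Q=M'(|x|^2+|y|^2-16)$ with $M'$ large. The function $\max_{0\le\zeta\le1}\{\zeta f_1+(1-\zeta)Q+\zeta(1-\zeta)\}$ equals $f_1$ near $\Omega$ and equals $Q$ near the boundary of $W$. Extended by $Q$, it is convex and coercive on $\R^4$, with the same local regularity as $f_1$.

\medskip
The failure is not caused by linearization. Reversing the inequality $\rho<2b$ gives an example for implicit steps.

\begin{corollary}\label{co:pam}
Let $\nu<1$ and $\sigma\in(0,\infty]$, and let $\Omega$ be as in Theorem \ref{th:sharp}. There is a semialgebraic function $f$, convex with $\nu$-H\"older gradient near $\Omega$, for which proximal alternating minimization,
\[
x^+=\arg\min_{u\in\Omega_1}\Big\{f(u,y)+\frac{|u-x|^2}{2\sigma}\Big\},\qquad
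y^+=\arg\min_{v\in\Omega_2}\Big\{f(x^+,v)+\frac{|v-y|^2}{2\sigma}\Big\},
\]
generates a uniquely defined, nonconvergent sequence from every point of a nonempty open set.
\end{corollary}

\begin{proof}
Take a rational $\theta\in[1/2,1)$ with $\theta/(2-\theta)\ge\nu$. Let $b=1+2/\sigma$ and $\rho>2b$, and let $f$ be given by \eqref{f1}. The proof of its convexity and regularity used only $\rho\ne2b$. With this $b$, recursion \eqref{rec} says that $w_{j+2}$ is the unique minimizer of $A(u,w_{j+1})+|u-w_j|^2/(2\sigma)$. By \eqref{valAB}, \eqref{muval} and symmetry, $A-B>\mu$ at $(w_{j+2},w_{j+1})$, so $f=A$ there. Since $f\ge A$ everywhere, $w_{j+2}$ is also the unique solution of the subproblem for $f$. The second block is symmetric, and Lemma \ref{le:orbit} applies.
\end{proof}

The functions above depend on the parameters of the method. Our last theorem gives a single convex function on which all parameter choices fail. It combines the classical jamming of coordinate descent in a diagonal valley \cite{Warga} with oscillating sublevel sets, as used in \cite{BP}. The choice $\omega(t)=t$ shows that a bound on the inner iterations matters even when the gradient is Lipschitz.

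\begin{theorem}\label{th:all}
Let $\omega$ be a concave increasing bijection of $[0,\infty)$, and let $\{\ell_k\}$ be a nondecreasing sequence of positive integers. Assume that $\omega(t)/t\to\infty$ as $t\downarrow0$, or that $\ell_k\to\infty$. Then there is a convex $C^1$ function $f$, whose gradient has modulus of continuity $C\omega$ on $\Omega=[-1,1]^3$, with the following property.

For each $\beta$ there is a nonempty open set of starting points from which no run of Algorithm \ref{alg} with three scalar blocks, $\tau_0=0$ and $L_3^{(k)}\ge\ell_k$ converges. This holds for all $\delta$ and $\kappa$, all metric functions and all $L_1^{(k)},L_2^{(k)}$, even if the blocks are reordered in every cycle.

If $\theta\in(1/2,1)$, $\omega(t)=t^{\theta/(2-\theta)}$ and $\ell_k=1$, then $f$ can also be chosen with exponent $\theta$ at every solution.
\end{theorem}

\begin{proof}
Write $x,y,z$ for the three real variables. Let $a_j=20^{-j}$ and
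\[
f=\psi(x-y)+g(y,z),\qquad\psi(u)=\int_0^{|u|}\omega,\qquad g(y,z)=\sum_{j\ge1}c_j\big(y-a_j(2+(-1)^jz)\big)_+^2 .
\]
The numbers $c_j\in(0,1]$ will be chosen at the end, with $\sup_jc_{j+1}/c_j<1$. Then $f$ is convex and $\nabla g$ is Lipschitz, so $\nabla f$ has the required modulus. The minimum on $\Omega$ is zero, attained exactly where $x=y\le0$.

\smallskip
\emph{The first two blocks are slow.} Put
\[
G(y)=2\sum_{j\ge1}c_j(y-a_j)_+,\qquad R(y)=\omega^{-1}\big(4G(y)/\beta\big).
\]
Then $0\le\partial_yg\le G(y)$ on $\Omega$. The function $R$ is convex and nondecreasing, is positive exactly for $y>0$, and is $o(y)$ as $y\downarrow0$. So it is $(\beta/8)$-Lipschitz on $(-\infty,\bar y]$ for some $\bar y\in(0,1)$. We start at any interior point of $\Omega$ with
\begin{equation}\label{cusp}
|x-y|<3R(y),\qquad f<\min_{|z'|\le1}g(\bar y,z').
\end{equation}
These points form a nonempty open set. The second inequality is preserved by descent, and it implies $y<\bar y$.

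We show that the first inequality, which implies $y>0$, is preserved as well. Consider an Armijo step of length $s$ in $x$ or $y$, changing $u=x-y$ to $u^+$ and $y$ to $y^+$. Write $G=G(y)$ and $R=R(y)$. By convexity, $g$ decreases by at most $Gs$. So the Armijo condition gives
\begin{equation}\label{valley}
\psi(u)-\psi(u^+)\ge\beta s\,\big(\omega(|u|)-G\big)_+-Gs .
\end{equation}
If $|u|\ge R$, then $G\le\beta\omega(|u|)/4$, and the right-hand side is at least $\beta s\,\omega(|u|)/2$. The left-hand side is at most $\omega(|u|)(|u|-|u^+|)$. Hence
\[
|u^+|\le|u|-\beta s/2<3R-3\beta s/8\le3R(y^+).
\]
If $|u|<R$, then either $|u^+|\le R$, or \eqref{valley} gives
\[
4G(|u^+|-R)\le\psi(u^+)-\psi(u)\le Gs\le G(|u^+|+R).
\]
In both cases $|u^+|\le5R/3$ and $s\le8R/3$. So $3R(y^+)\ge2R>|u^+|$, and \eqref{cusp} is invariant.

During the visit to the second block $x$ is fixed, so $|y^{(k+1)}-y^{(k)}|\le3R(y^{(k)})+3R(y^{(k+1)})$. The Lipschitz bound on $R$ then gives
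\begin{equation}\label{slow}
|y^{(k+1)}-y^{(k)}|\le10\,R\big(\min\{y^{(k)},y^{(k+1)}\}\big).
\end{equation}

\smallskip
\emph{The third block keeps moving.} Suppose that the run converges. Then the points at which the visits begin converge to the same limit. By Proposition \ref{pr:armijo} and \eqref{basic} this limit is stationary, so $y^{(k)}\to0$.

Let $k_j$ be the first index with $y^{(k_j)}\le6a_j$. Since all $y^{(k)}$ are positive, $k_j\to\infty$. Put
\[
N_j=\Big\lfloor\frac{a_j}{10R(8a_j)}\Big\rfloor .
\]
For large $j$ we have $10R(8a_j)\le a_j$, and \eqref{slow} gives $y^{(k)}\in[4a_j,8a_j]$ for $k_j\le k\le k_j+N_j$. For $y$ in this interval the terms of $g$ with index less than $j$ vanish, and
\[
-(-1)^j\partial_zf\ge2c_ja_j^2-16a_j\sum_{i>j}c_ia_i\ge\Big(2-\frac{16}{19}\Big)c_ja_j^2\ge c_ja_j^2 .
\]
So during these $N_j$ cycles every step in $z$ is directed towards $(-1)^j$.

Let $\bar z=\lim z^{(k)}$, and consider only large $j$ of a parity for which $|\bar z-(-1)^j|\ge1$. During these cycles $z$ stays at distance at least $1/2$ from $(-1)^j$. The model $h^3_\sigma$ is minimized either at this endpoint or where its derivative vanishes. By (M1) and (M2), $|d_3|\ge c_ja_j^2/\kappa$ in both cases. Also, $\partial_zf$ is $1$-Lipschitz in $z$, so $\lambda\ge\min\{1,2\delta(1-\beta)/\kappa\}$. Since $\ell_k$ is nondecreasing,
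\begin{equation}\label{travel}
|z^{(k_j+N_j)}-z^{(k_j)}|\ge c\,c_ja_j^2\sum_{k<N_j}\ell_k .
\end{equation}
This contradicts convergence if the right-hand side is bounded away from zero.

\smallskip
\emph{Choice of the coefficients.} We have $R(8a_j)\le\omega^{-1}(Cc_ja_j)$. So, whatever $\beta$ is, for large $j$ we have $N_j\ge N_j'=\lfloor a_j/(10t)\rfloor$, where $t=\omega^{-1}(c_j)$. For fixed $j$, as $c_j\downarrow0$,
\[
c_j\sum_{k<N_j'}\ell_k\ \sim\ \frac{a_j}{10}\cdot\frac{\omega(t)}{t}\cdot\frac1{N_j'}\sum_{k<N_j'}\ell_k .
\]
The last two factors are bounded away from zero, and by hypothesis one of them tends to infinity. We can therefore choose $c_j\le c_{j-1}/2$ inductively, with $c_0=1$, so that $c_ja_j^2\sum_{k<N_j'}\ell_k\ge1$. This choice does not depend on the parameters of the method.

For the last statement take $p=1/(1-\theta)>2$ and $c_j=a_j^{p-2}$. Now $\omega^{-1}(t)=t^{(p+1)/(p-1)}$, so $R(8a_j)\le Ca_j^{p+1}$ and $N_j\ge ca_j^{-p}$ for large $j$. Since $c_ja_j^2=a_j^p$, the right-hand side of \eqref{travel} is again bounded away from zero. Given $y\in(0,1]$, choose $j$ with $4a_j\le y<80a_j$. Then $g\ge a_j^p\ge(y/80)^p$. Also $\psi(u)\ge c|u|^p$ for $|u|\le2$. Thus \eqref{growth} holds, and Example \ref{ex:growth} gives the exponent $\theta$.
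\end{proof}

\section{Conclusions}\label{sec:concl}

At the $C^1$ regularity of \cite{BPR16}, stationarity of the limit points cannot be strengthened to convergence, even for convex semialgebraic problems with two blocks. The missing ingredient is control of the variation of the gradient during a cycle, and \eqref{thresholds} gives the exact amount needed on the H\"older scale. The skipping test avoids the difficulty because it lowers its tolerance only after all blocks have been examined at one point.

The results have some limits. The convergence theorems assume the curvature bounds (M2), so they do not cover all the degenerate metric functions allowed in \cite{BPR16}. The semialgebraic examples are built for a given steplength and one inner iteration, while the example that defeats all parameter choices is not semialgebraic. We do not know whether one semialgebraic function can defeat all choices, or whether a random block order restores almost sure convergence on $C^1$ definable problems.

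\end{document}
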